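# Determinizing Structured Arithmetic Circuits of Positive Graphical Models of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what is lost by insisting on determinism when a graphical model is compiled exactly into a circuit that follows a vtree. Our models have binary variables and strictly positive factors of any fixed arity. Suppose such a model has a structured circuit of size $s$, possibly with latent variables and negative or complex weights, or is a quotient of two such circuits on one vtree. We prove that it then has a monotone deterministic circuit of size $2^{\mathrm{polylog}\,s}$ on the same vtree. For rational factors, this circuit can be built from the factors and the vtree in quasi-polynomial time. It can be made a Probabilistic Sentential Decision Diagram (PSDD) by adding independent uniform variables, and this padding can be necessary. The proof rests on a log-rank theorem: such a model has quasi-polynomial rank across a cut exactly when the two sides interact through polylogarithmically many integer counters.

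## 1 Introduction

A leading approach to exact inference compiles a graphical model into an arithmetic circuit (AC) and then answers queries on the circuit [Darwiche, 2003]. The usual compilers produce *deterministic* circuits, on which marginals and most likely (MAP) instantiations take linear time. Sum-product networks drop determinism, and tensor networks drop non-negativity as well. Each relaxation can save an exponential factor on some distributions [Choi and Darwiche, 2017, Loconte et al., 2024].

Shen, Choi and Darwiche [2016] showed that PSDDs, a class of deterministic circuits structured by a vtree, can be multiplied in polytime. They used this to compile graphical models, with a size guarantee that is exponential in treewidth. They also showed that summing out one variable can make a PSDD exponentially larger, although this operation is free without determinism.

Their hard distribution is a mixture, whereas a compiler receives a product of small factors. This leaves two questions. Can a product of small factors have a hidden low-dimensional description that every deterministic structured circuit misses? And since treewidth is only an upper bound, which models have small structured circuits at all?

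We answer both questions up to quasi-polynomial size, for exact representations of strictly positive binary models of any fixed arity. We make no genericity assumption on the weights, and the interaction graph may be dense. The answer to the first question is no: latent variables, cancellation, and even a final division save at most a quasi-polynomial amount. The answer to the second is a parameter that we call *counting width*. Every such model with a small structured circuit is built, across each cut of the vtree, from a few integer counters.

The main difficulty comes from factors over more than two variables. Lowering the order of an interaction requires dividing the model by restrictions of itself, and entrywise division destroys low rank. We therefore use a notion of rank that survives division, and prove lower bounds for it.

Section 2 defines the models and circuits. Section 3 states the log-rank theorem, and Section 4 derives the compilation results. Section 5 returns to summing out. Sections 6 and 7 cover earlier work and open questions. The Appendix contains the proofs.

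## 2 Representing Graphical Models Using Structured Circuits

We work with a set $\mathbf Z$ of $n\ge2$ variables with values in $\{0,1\}$. The integer $q\ge2$ is fixed, and the constants and exponents in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on it. We write $\log$ for $\log_2$.

**Definition 1 (Positive Network)** *A positive network of arity $q$ is a product $f(\mathbf Z)$ of strictly positive factors, each over at most $q$ variables. Its energy $P=\ln f$ is a multilinear polynomial of degree at most $q$.*

A *vtree* is a full binary tree whose leaves are the variables. Each non-root node $u$ defines a *cut* $(\mathbf X_u,\mathbf Y_u)$, where $\mathbf X_u$ holds the variables below $u$ and $\mathbf Y_u$ holds the rest. Across a cut, we view $f(\mathbf x,\mathbf y)$ as a matrix.

**Definition 2 (Structured Circuit)** *In a circuit on vtree $v$, every node is attached to a node of $v$, and the output is attached to the root. An input is attached to a leaf and computes any complex function of its variable. A $+$-node takes a complex linear combination of nodes attached to the same vtree node as itself. A $*$-node attached to $u$ multiplies a node attached to the left child of $u$ by one attached to the right child. The size is the number of nodes and edges.*

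A circuit is *monotone* if its inputs and weights are non-negative. It is *deterministic* if, under every instantiation, each $+$-node has at most one non-zero input. Definition 2 covers hidden Markov models, structured sum-product networks, tensor trains and tree tensor networks.

A PSDD [Kisa et al., 2014] has a stronger form of determinism. A node for a vtree leaf is a distribution on one variable, or the false node $\bot$. A node for an internal vtree node has elements $(p_i,s_i,\theta_i)$ and computes $\sum_i\theta_ip_is_i$, where $\theta_i\geq0$ and $\sum_i\theta_i=1$. The *primes* $p_i$ are PSDDs for the left child, and their supports partition its instantiations. The *subs* $s_i$ are PSDDs for the right child, with $s_i=\bot$ exactly when $\theta_i=0$.

**Definition 3 (Padded PSDD)** *A padded PSDD for $f$ is a PSDD for the distribution proportional to $f$, extended by fewer than $n$ new variables that are uniform and independent of everything else.*

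## 3 Characterizing Low Rank by Counters

Fix a cut $(\mathbf X,\mathbf Y)$. Let $\mu(\mathbf x)$ be the vector of monomials $x_U=\prod_{i\in U}x_i$ with $1\le|U|<q$, and define $\mu(\mathbf y)$ likewise. The *interaction matrix* $C$ has as its entry $(U,V)$ the coefficient of $x_Uy_V$ in $P$. Thus
$$P(\mathbf x,\mathbf y)=P(\mathbf x,\mathbf 0)+P(\mathbf 0,\mathbf y)-P(\mathbf 0,\mathbf 0)+\mu(\mathbf x)^\top C\,\mu(\mathbf y).\tag{1}$$
A *sign* vector or matrix has its entries in $\{0,1,-1\}$.

**Definition 4 (Counting Rank and Width)** *The counting rank $\mathrm{crk}(C)$ of a real matrix is the least $c_1+c_2$ such that*
$$C=SG+G'S',$$
*where $S$ is a sign matrix with $c_1$ columns, $S'$ is a sign matrix with $c_2$ rows, and $G,G'$ are real. The counting width of $f$ on $v$ is the largest counting rank of its interaction matrices over the cuts of $v$.*

Each column of $S$ is a *counter*: a signed count of the conjunctions, from some list, that $\mathbf x$ satisfies. Each row of $S'$ is a counter on $\mathbf y$. Once all counters are known, the two sides are independent. A single variable is a counter, so separators are a special case. So are the symmetric interactions exploited by lifted inference.

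**Definition 5 (Ratio Rank)** *The ratio rank $\rho(F)$ of a real function $F(\mathbf x,\mathbf y)$ is the least $R$ such that $e^F=B/A$ entrywise, where $A$ and $B$ are complex matrices of rank at most $R$ and $A$ has no zero entry.*

**Theorem 1** *For every positive network $f=e^P$ of arity $q$ and every cut, with interaction matrix $C$,*
$$\rho(P)\le\operatorname{rank}f\le(2n^q+1)^{\mathrm{crk}(C)}\qquad\text{and}\qquad\mathrm{crk}(C)\le\mathrm{poly}(\log\rho(P)+\log n).$$

The last inequality is the substantial one. Its hypothesis concerns one setting of the weights, at which the rank could be low through an algebraic coincidence. Its conclusion is a combinatorial structure that persists when the energy is rescaled.

The exponent has to grow with $q$. Take $k$ variables in $\mathbf X$, one variable $y^{(U)}$ for each $(q-1)$-subset $U$ of them, and $P=\sum_Ux_U\,y^{(U)}$. Then $\operatorname{rank}f\le2^k$, while $\mathrm{crk}(C)\ge\binom k{q-1}$.

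## 4 Compiling Positive Networks into Deterministic Circuits

Theorem 1 treats each cut separately. Our next result makes the cuts of a vtree work together.

**Theorem 2** *Let $f$ be a positive network of arity $q$ with counting width at most $c\ge1$ on vtree $v$. Then $f$ has a monotone deterministic circuit on $v$, and a padded PSDD, of size $n^{O(c^2)}$. If the factors are rational, such circuits of size $n^{\mathrm{poly}(c)}$ can be constructed from the factors and $v$ in time $n^{\mathrm{poly}(c)}\mathrm{poly}(L)$, where $L$ is the input length.*

Together, the two theorems give our main result.

**Theorem 3** *Let $f$ be a positive network of arity $q$. Suppose that $f^\beta=g/h$ for some real $\beta\ne0$, where $g$ and $h$ have circuits of size at most $s$ on vtree $v$, and $h$ is nowhere zero. Then:*

1. *The counting width of $f$ on $v$ is $\mathrm{poly}(\log s)$.*
2. *$f$ has a monotone deterministic circuit on $v$, and a padded PSDD, of size $2^{\mathrm{poly}(\log s)}$.*
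3. *For rational factors, both can be constructed from the factors and $v$ alone in time $2^{\mathrm{poly}(\log s)}\mathrm{poly}(L)$.*

With $\beta=1$ and $h=1$, the theorem says that one compiler competes with all structured circuits on the given vtree. Moreover, counting width and the logarithm of the optimal circuit size determine each other up to polynomials and factors of $\log n$.

The output is deterministic, so it also yields MAP instantiations within the same time bound. For general structured circuits, MAP is NP-hard, already for mixtures of product distributions; see Choi and Darwiche [2017].

The freedom in $\beta$ shows that a small exact tensor network at one finite temperature gives quasi-polynomial circuits at every finite temperature. The freedom in $h$ limits what cancellation can achieve during multiplication. If a nowhere-zero $h$ and the product $fh$ both have small circuits on $v$, then the network $f$ already had a quasi-polynomial one.

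## 5 Summing Out Variables Revisited

Summing out a variable from a structured circuit replaces its inputs by constants, which can be absorbed into the weights. The result is a circuit on the vtree with that leaf removed. Theorem 3 therefore has the following consequence.

**Corollary 1** *Suppose that summing out any set of variables from a PSDD of size $s$ gives a positive network of arity $q$. Then that network has a padded PSDD of size $2^{\mathrm{poly}(\log s)}$.*

Hence, for positive marginals, an exponential blow-up that survives padding requires interactions of unbounded order. The padding cannot be omitted, here or in Theorems 2 and 3.

**Theorem 4** *For every $n\geq2$, there is a positive network of arity $2$ that has counting width at most $2$ on every vtree, but whose distribution needs $2^{n-1}$ nodes in every PSDD over its own $n$ variables.*

By Theorem 2, this network has a padded PSDD of polynomial size. So summing out is exponential for PSDDs even when the eliminated variables are independent of all others.

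## 6 Related Work

The closest starting points are the treewidth bound and the sum-out lower bound of Shen et al. [2016]. Separations among deterministic, monotone and non-monotone representations were proved by Choi and Darwiche [2017], Glasser et al. [2019], de Colnet and Mengel [2021], Loconte et al. [2024], and Gonçalves and Zuidberg Dos Mártires [2026]. Theorem 3 shows that positive networks of fixed arity cannot witness an exponential separation between deterministic and general structured circuits. Novikov et al. [2014] studied tensor trains for Markov networks, and found that the distribution can have much larger rank than the energy. Niepert and Van den Broeck [2014] explain tractability through counting statistics, and Theorem 1 can be read as a converse for structured circuits.

Theorem 1 has the form of the log-rank conjecture of Lovász and Saks [1988], with rank-one rectangles in place of constant ones. Tsang et al. [2013] proved that conjecture for XOR functions of constant degree over $\mathbb F_2$, also by induction on the degree.

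Several of our tools are borrowed. The translation argument in Lemma 2 comes from zero estimates in transcendence theory [Masser and Wüstholz, 1981, Philippon, 1986]. Those estimates are tailored to pairwise kernels and ordinary rank, so our contribution lies in handling quotients and higher arity. Lemma 3 uses interpolation and the nondeterministic rank of disjointness [de Wolf, 2003]. Lemma 5 combines the standard leave-one-out and self-correction arguments. Circuits built from equivalence classes along a vtree appear in Bova and Szeider [2017]. Auxiliary variables were used for Boolean SDDs by Bollig and Farenholtz [2021].

## 7 Conclusion

For positive binary networks of fixed arity, counting width characterizes exact structured compilation up to quasi-polynomial size, and deterministic circuits attain this bound. Our exponents are large, and we do not know whether the overhead can be made polynomial. We also leave open the cases of factors with zeros and of circuits that follow no vtree.

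## A Proofs

### A.1 Basic facts

A *signed sum* is a linear combination with coefficients in $\{0,\pm1\}$. A family of real vectors is *dissociated* if no nontrivial signed sum vanishes, or equivalently, if its subset sums are distinct. Let $\operatorname{adim}$ denote the largest size of a dissociated subfamily. Linear maps do not increase it, and injective linear maps preserve it. A row or column of a matrix is *$t$-light* if its entries have $\operatorname{adim}\le t$.

- **(F1)** Every member of a family is a signed sum of any maximal dissociated subfamily.
- **(F2)** If all members are integer combinations of $d$ fixed vectors, with coefficients of absolute value at most $M$, then $\operatorname{adim}=O(d\log(2dM))$. Indeed, $t$ dissociated members require $2^t\le(2tM+1)^d$.

For a real matrix $J$, let $\rho[J]$ be the ratio rank of $\mathbf x^\top J\mathbf y$ on Boolean vectors. A *contraction* of $J$ replaces its rows by signed sums of rows with pairwise disjoint supports, and likewise its columns.

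- **(R1)** We have $\rho(-F)=\rho(F)$. Also $\rho(F+F')\le\rho(F)\rho(F')$, since rank is submultiplicative under entrywise products.
- **(R2)** Substituting a function of $\mathbf x$ for $\mathbf x$, or adding a function of $\mathbf x$ alone, does not increase $\rho$. The same holds for $\mathbf y$.
- **(R3)** If $F$ has at most $K$ distinct rows, or at most $K$ distinct columns, then $\rho(F)\le\operatorname{rank}e^F\le K$.
- **(R4)** Contractions do not increase $\rho[J]$. Given disjointly supported sign vectors $\lambda_i$, let $\mathbf x_0$ indicate their negative positions. Then $\mathbf x_0+\sum_i\xi_i\lambda_i$ is Boolean for Boolean $\xi$, and (R2) applies.

### A.2 Ratio rank of bilinear energies

**Lemma 1** *Suppose that any $k$ rows of $C$ have a nontrivial signed sum that is $t$-light. Then $C=SG+E$, where $S$ is a sign matrix with fewer than $k$ columns and the rows of $E$ are $t$-light. Moreover, $\mathrm{crk}(C)\le k+t\operatorname{rank}E$.*

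**Proof** Let $G$ be a maximal set of rows with no $t$-light nontrivial signed sum. It has fewer than $k$ rows. By maximality, every row of $C$ is a signed sum of rows of $G$ plus a $t$-light row. By (F1), a $t$-light row lies in the real span of $t$ sign vectors. Apply this to a row basis of $E$. $\square$

**Lemma 2** *Let $\rho[J]\le R$ and $k=\lfloor2\log R\rfloor+1$. Then any $k$ rows of $J$ have a nontrivial signed sum that is $t$-light, where $t=O(k^4)$.*

**Proof** We use two standard facts [Heintz and Schnorr, 1980, Heintz, 1983]. First, if a subset of $\mathbb C^k$ is defined by any number of equations of degree at most $D$, then the degrees of its irreducible components sum to at most $D^k$. Second, a variety whose component degrees sum to at most $\Delta$ is defined by equations of degree at most $\Delta$.

Assume that $J$ has exactly $k$ rows, and write $e^{\mathbf x^\top J\mathbf y}=B/A$. Let $\mathcal A,\mathcal B\subseteq\mathbb C^{2^k}$ be the column spaces of $A$ and $B$. We work in the group $\mathbb T=(\mathbb C\setminus\{0\})^k$ and write $g^{\mathbf x}=\prod_ig_i^{x_i}$.

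*Step 1: a variety of bounded degree.* For $g\in\mathbb T$, let
$$N(g)=\{w\in\mathcal A:(g^{\mathbf x}w_{\mathbf x})_{\mathbf x}\in\mathcal B\}.$$
Let $\Omega$ be the set of $g$ for which $N(g)$ contains a nowhere-zero vector. Column $\mathbf y$ of $A$ shows that $\exp(J\mathbf y)\in\Omega$ for every Boolean $\mathbf y$, where $\exp$ acts on each coordinate.

A complex vector space is not a finite union of proper subspaces. So $g\in\Omega$ iff, for some $1\le j\le R$,
$$\dim N(g)\ge j\quad\text{and}\quad\dim\{w\in N(g):w_{\mathbf x}=0\}<j\ \text{ for all }\mathbf x.$$
The first condition is the vanishing of minors of degree at most $kR$ in $g$. The second is Zariski open. Hence the Zariski closure $\overline\Omega\subseteq\mathbb T$ is a union of components of $R$ sets, each defined in degree at most $kR$. It is therefore defined in degree at most $\Delta=R(kR)^k$. Since $\Omega$ contains a nonempty Zariski open subset of each of these components, it is dense in $\overline\Omega$ in the Euclidean topology too.

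*Step 2: there is an $M$ such that every $g\in\overline\Omega$ has $\big|\ln|g^\lambda|\big|\le M$ for some nonzero sign vector $\lambda$.*

Take a nowhere-zero $w\in\mathcal A$ and sort its coordinates by increasing modulus. Mark each coordinate that, as a linear functional on $\mathcal A$, is independent of the earlier ones. At most $R$ coordinates are marked. Every coordinate is a combination of the marked coordinates up to it, with coefficients from a finite set that depends only on $\mathcal A$. Its modulus is thus within a constant factor of that of the last such marked coordinate. So the numbers $\ln|w_{\mathbf x}|$ lie in $R$ intervals whose length is independent of $w$. The same holds in $\mathcal B$.

Now let $w$ witness $g\in\Omega$. Since $2^k>R^2$, two indices $\mathbf x\ne\mathbf x'$ share an interval for $w$ and also for $(g^{\mathbf x}w_{\mathbf x})_{\mathbf x}$. Take $\lambda=\mathbf x-\mathbf x'$. The claimed condition is closed, so it extends to $\overline\Omega$.

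*Step 3: for any partition of the columns into $k+1$ blocks, there are a block and a nonzero sign vector $\lambda$ such that $\lambda^\top J\mathbf y$ takes at most $\Delta^k$ values on the Boolean $\mathbf y$ supported in that block.*

Let $\Sigma_l$ be the set of points $\exp(J\mathbf y)$ with $\mathbf y$ supported in block $l$. For $0\le l\le k+1$, put
$$\Omega_l=\{g\in\mathbb T:g\Sigma_1\cdots\Sigma_l\subseteq\overline\Omega\}.$$
These $k+2$ sets decrease, contain the identity, and are defined in degree at most $\Delta$. So $\dim\Omega_l=\dim\Omega_{l-1}$ for some $l$.

Let $W$ be a component of $\Omega_l$ of this dimension. For $\sigma\in\Sigma_l$, the translate $\sigma W$ lies in $\Omega_{l-1}$, so it is one of the at most $\Delta^k$ components of that set. Hence $\Sigma_l$ meets at most $\Delta^k$ cosets of the group $H=\{h:hW=W\}$.

Fix $g\in W$. For $h\in H$, all points $gh^j$ lie in $\overline\Omega$. By Step 2, one $\lambda$ serves infinitely many $j$, which forces $\lambda^\top\ln|h|=0$. So the additive group $\ln|H|$ is covered by the finitely many hyperplanes $\lambda^\perp$.

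It then lies in one of them. Otherwise, choose an element $z_i$ of the group outside the $i$-th hyperplane, and note that $\sum_im^iz_i$ avoids all the hyperplanes for a large integer $m$. For the resulting $\lambda$, the value $\lambda^\top J\mathbf y$ depends only on the coset of $\exp(J\mathbf y)$.

*Step 4: all columns.* Put $t_0=k\log\Delta=O(k^3)$, $\nu=\lceil2t_0\rceil+16k$ and $t=(k+1)\nu$. Suppose that for every nonzero sign vector $\lambda$, the row $\lambda^\top J$ has $t$ dissociated entries. Assign the columns to $k+1$ blocks independently and uniformly. By the Chernoff bound, a given block receives at most $\nu/2$ of the $t$ entries for a given $\lambda$ with probability at most $e^{-\nu/8}\le e^{-2k}$. Since $3^k(k+1)e^{-2k}<1$, some partition gives every block more than $t_0$ dissociated entries for every $\lambda$. These have more than $\Delta^k$ subset sums, contradicting Step 3. $\square$

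**Lemma 3** *If $\theta\ne0$ and $\rho[\theta\,\mathrm{Id}_{p^2}]\le R$, then $2^p\le(p+1)R^{\lfloor\log p\rfloor+1}$.*

**Proof** Let $K(\mathbf x,\mathbf y)=e^{\theta\mathbf x^\top\mathbf y}$ for $\mathbf x,\mathbf y\in\{0,1\}^p$. All products and powers in this proof are entrywise. For $0\le j\le\lfloor\log p\rfloor$, the matrix $2^j\theta\,\mathrm{Id}_p$ is a contraction of $\theta\,\mathrm{Id}_{p^2}$. Hence $K^{2^j}=B_j/A_j$, with both ranks at most $R$.

Put $A=\prod_jA_j$. For $0\le m\le p$, the matrix $AK^m$ is a product with one factor for each $j$. The factor is $B_j$ if bit $j$ of $m$ is set, and $A_j$ otherwise. It follows that
$$A\prod_{i=1}^p(K-e^{i\theta})$$
has rank at most $(p+1)R^{\lfloor\log p\rfloor+1}$. Its entry at $(\mathbf x,\mathbf y)$ is nonzero iff $\mathbf x\le\mathbf 1-\mathbf y$. After reordering, it is triangular with nonzero diagonal, so its rank is $2^p$. $\square$

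**Lemma 4** *If $J$ has at most $n$ rows and $\rho[J]\le R$, then $\mathrm{crk}(J)\le\mathrm{poly}(\log R+\log n)$.*

**Proof** Lemmas 1 and 2 give $J=SG+E$, where $S$ has at most $\lfloor2\log R\rfloor$ columns. By (R1) and (R3), $\rho[E]\le R'=R(2n+1)^{\lfloor2\log R\rfloor}$. Let $k$ and $t$ be the parameters of Lemma 2 for $R'$. The rows of $E$ are $t$-light, and Lemma 2 applies to the rows and to the columns of every contraction of $E$. It suffices to prove that $\operatorname{rank}E\le\mathrm{poly}(k)$.

We give three reductions, each valid for any target order $p\ge2$. By (F1) and (F2), there is an $m=\mathrm{poly}(t,p)$ such that a family of vectors with at most $p$ coordinates, each coordinate being $t$-light, has $\operatorname{adim}<m$. Below, *triangular* means lower triangular with nonzero diagonal.

*(i) If $\operatorname{rank}E>pm$, then $E$ contracts to a triangular matrix of order $p$.*

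Suppose we have chosen $j-1<p$ rows, and disjointly supported sign vectors $\eta_1,\dots,\eta_{j-1}$ with at most $m$ nonzero entries each. Restrict the unused columns to the chosen rows, and take a maximal dissociated subfamily $D$. Then $|D|<m$. By (F1), every other unused column gives a sign vector $\eta$ that is annihilated by the chosen rows, equals $1$ on that column, and is otherwise supported on $D$.

If $E\eta=0$ for all these vectors, then $\operatorname{rank}E\le pm$. So we can choose one of them as $\eta_j$, and choose as row $j$ a row where $E\eta_j$ is nonzero. This row is new, since the earlier rows annihilate $\eta_j$. After $p$ steps we have the required contraction.

*(ii) A triangular contraction of order $kmp$ contracts to a diagonal matrix of order $p$ with positive diagonal.*

Split the indices into consecutive groups of $k$. In each group, take a $t$-light nontrivial signed sum of columns, and keep the row with the smallest index in its support. The result is triangular of order $mp$, and its columns are $t$-light.

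Split its indices into consecutive groups of $m$, and process these in order. In each group, some nontrivial signed sum of rows vanishes on the previously selected columns, by the choice of $m$. Keep this sum, and select the column with the largest index in its support. By triangularity, the sum is nonzero on this column and zero on all later columns. The result is diagonal, and we negate rows to make the diagonal positive.

*(iii) Let $d=k(t+1)$. A positive diagonal contraction of order $N>d^2(2d+1)p$ contracts to $\theta\,\mathrm{Id}_p$ for some $\theta>0$.*

The diagonal has $\operatorname{adim}<d$. Otherwise, split $d$ dissociated entries into $k$ groups of $t+1$ and add the rows in each group. The resulting $k$ rows contradict Lemma 2.

By (F1), the sums of $d$ diagonal entries therefore take at most $(2d+1)^d$ values. Since $\binom Nd\ge(N/d)^d$, more than $d!\,p^d$ index sets of size $d$ have the same sum. The sunflower lemma [Erdős and Rado, 1960] states that any family of more than $d!(p-1)^d$ sets of size $d$ contains $p$ sets whose pairwise intersections all coincide. Removing that intersection leaves $p$ disjoint nonempty sets with a common sum $\theta>0$. Add the rows, and the columns, within each set.

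Composing the three reductions, a rank above some polynomial in $k$ and $p$ gives a contraction to $\theta\,\mathrm{Id}_{p^2}$. Since $\log R'<k$, Lemma 3 rules this out for some $p=O(k^2)$. $\square$

### A.3 Higher arity

Let $\alpha=(\alpha_U)$ be a family of real vectors indexed by the $a$-subsets of a set of size at most $n$, where $a\le q$. Pairwise disjoint sets $U_1,\dots,U_a$ define a *slice* of $\alpha$, namely the family
$$\Big(\sum_{i_2\in U_2,\dots,i_a\in U_a}\alpha_{\{i,i_2,\dots,i_a\}}\Big)_{i\in U_1}.$$

**Lemma 5** *Let $\delta$ denote either the dimension of the span or $\operatorname{adim}$. If every slice of $\alpha$ has $\delta\le d$, then $\delta(\alpha)\le\mathrm{poly}(d,\log n)$.*

**Proof** Say that a family *generates* its linear combinations in the first case, and its signed sums in the second. In both cases, a family with $\delta\le e$ is generated by at most $e$ of its members.

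A random partition into $a$ classes separates all elements of a given $a$-set with probability at least $a^{-a}$. So $O(\log n)$ partitions suffice to separate every $a$-set. Fix one of them, $U_1,\dots,U_a$. For $z_j\in\{0,1\}^{U_j}$, put
$$\alpha(z_1,\dots,z_a)=\sum_{i_1\in U_1,\dots,i_a\in U_a}\alpha_{\{i_1,\dots,i_a\}}\,z_{1,i_1}\cdots z_{a,i_a}.$$
When all arguments but one are fixed, the values are subset sums of a slice. They have $\delta\le e$ for some positive integer $e=\mathrm{poly}(d,\log n)$, using (F2) in the second case. Suppose we draw the free argument $N+1$ times independently. At most $e$ of the resulting values fail to be generated by the others. By symmetry, the last one fails with probability at most $e/(N+1)$.

Put $N_j=a2^ae\,N_1\cdots N_{j-1}$. Draw $N_j$ uniform samples for each argument $j$, and one further uniform tuple $z$, all independently. For each $j$ and each choice of samples $z'_1,\dots,z'_{j-1}$, consider the value $\alpha(z'_1,\dots,z'_{j-1},z_j,\dots,z_a)$. We require it to be generated by the $N_j$ values obtained by replacing $z_j$ with its samples. By the union bound, some requirement fails with probability less than $2^{-a}$.

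If none fails, successive substitution shows that $\alpha(z)$ is generated by the $N_1\cdots N_a$ values at tuples of samples. In the second case the coefficients remain signs, because each tuple occurs once. Call $z$ *good* if $\alpha(z)$ is generated by these values. Fix samples for which more than a $1-2^{-a}$ fraction of all $z$ are good.

Let $U$ be separated by the partition. Divide the domain into subcubes of $2^a$ points, in each of which only the coordinates in $U$ vary. Some subcube contains only good points. The alternating sum of $\alpha(z)$ over it is $\pm\alpha_U$.

Taking all partitions together, every $\alpha_U$ is a signed sum of $2^a$ vectors generated by one family of size $\mathrm{poly}(d,\log n)$. This proves the first case, and (F2) gives the second. $\square$

**Lemma 6** *Let $F(\mathbf x,\mathbf y)$ be a multilinear polynomial in $n$ variables of degree at most $a+b\le q$, where $a,b\ge1$. Let $D$ be the matrix of coefficients of $x_Uy_V$ with $|U|=a$ and $|V|=b$. Then $\mathrm{crk}(D)\le\mathrm{poly}(\ell)$, where $\ell=\log\rho(F)+\log n$.*

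**Proof** *Step 1: bilinear slices.* Take disjoint sets $U_1,\dots,U_a\subseteq\mathbf X$ and $V_1,\dots,V_b\subseteq\mathbf Y$. Slicing $D$ in both indices gives a matrix $J$ indexed by $U_1\times V_1$. Let $\mathbf x_1$ and $\mathbf y_1$ be Boolean vectors supported on $U_1$ and $V_1$. For $i,j\ge2$, let $\mathbf x_i$ and $\mathbf y_j$ be the indicators of $U_i$ and $V_j$. Then
$$\mathbf x_1^\top J\mathbf y_1=\sum_{I\subseteq[a],\,I'\subseteq[b]}(-1)^{a+b-|I|-|I'|}\,F\Big(\sum_{i\in I}\mathbf x_i,\sum_{j\in I'}\mathbf y_j\Big).$$
Indeed, a monomial survives only if it meets all $a+b$ sets, and the degree bound then gives it exactly one variable in each. By (R1) and (R2), $\rho[J]\le\rho(F)^{2^q}$. By Lemma 4, every such $J$ has counting rank at most some $c=\mathrm{poly}(\ell)$, and hence rank at most $c$.

*Step 2: the rank of $D$.* Slice $D$ in its row index only. The columns of the resulting matrix form a family whose slices are the matrices $J$. By Lemma 5, that matrix has rank $\mathrm{poly}(\ell)$. Applying Lemma 5 again, now to the rows of $D$, gives $d=\operatorname{rank}D\le\mathrm{poly}(\ell)$. Write $D_{UV}=\langle\alpha_U,\gamma_V\rangle$ with $\alpha_U,\gamma_V\in\mathbb R^d$.

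*Step 3: two orthogonal subspaces.* Let $c'$ be the bound that (F2) gives for signed sums of $c$ vectors. For a slice $u$ of $\alpha$ or of $\gamma$, call a subspace $H\subseteq\mathbb R^d$ *admissible* if $\operatorname{adim}(u\bmod H)\le c'$. Let $H(u)$ be the intersection of all admissible subspaces. It is already the intersection of at most $d$ of them. So $\mathbb R^d/H(u)$ embeds in the direct sum of their quotients, and (F1) and (F2) give $\operatorname{adim}(u\bmod H(u))\le\mathrm{poly}(\ell)$.

Let $u$ be a slice of $\alpha$ and $w$ a slice of $\gamma$. By Step 1, the matrix $(\langle u_i,w_j\rangle)$ equals $SG+G'S'$ with at most $c$ counters. The subspaces
$$H_1=\Big\{\sum_i\xi_iu_i:\xi^\top S=0\Big\}\quad\text{and}\quad H_2=\Big\{\sum_j\eta_jw_j:S'\eta=0\Big\}$$
are orthogonal. The linear map $\xi\mapsto\sum_i\xi_iu_i\bmod H_1$ factors through $\xi^\top S$. So, modulo $H_1$, each $u_i$ is a signed sum of at most $c$ fixed vectors. Thus $H_1$ is admissible for $u$, and likewise $H_2$ for $w$. It follows that $H(u)\perp H(w)$.

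Let $H$ be the sum of $H(u)$ over all slices $u$ of $\alpha$, and let $H'$ be the corresponding sum for $\gamma$. Then $H\perp H'$.

*Step 4: the counters.* Every slice of $\alpha\bmod H$ and of $\gamma\bmod H'$ has $\operatorname{adim}\le\mathrm{poly}(\ell)$. By Lemma 5 and (F1), we can write
$$\alpha_U=\sum_ls_{Ul}\,g_l+h_U,\qquad\gamma_V=\sum_ls'_{lV}\,g'_l+h'_V,$$
with $\mathrm{poly}(\ell)$ terms, signs $s_{Ul}$ and $s'_{lV}$, and vectors $h_U\in H$ and $h'_V\in H'$. Since $\langle h_U,h'_V\rangle=0$,
$$D_{UV}=\sum_ls_{Ul}\langle g_l,\gamma_V\rangle+\sum_l\langle h_U,g'_l\rangle\,s'_{lV}.$$
This has the form required by Definition 4. $\square$

**Proof of Theorem 1** Taking $A$ to be the all-ones matrix gives $\rho(P)\le\operatorname{rank}f$. A counter takes at most $2n^q+1$ values. So (1), (R3) and the submultiplicativity of rank give the upper bound on $\operatorname{rank}f$.

For the last inequality, delete from $P$ the monomials that lie on one side of the cut. By (R2), this does not increase $\rho$. Now process the degrees $j=q,q-1,\dots,2$. At stage $j$, the current polynomial $F$ has degree at most $j$. By Lemma 6, its blocks with $a+b=j$ have total counting rank $c_j\le\mathrm{poly}(\log\rho(F)+\log n)$. Subtract these blocks from $F$. This removes all terms of degree $j$, and by (R1) and (R3) it multiplies $\rho$ by at most $(2n^q+1)^{c_j}$.

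There are fewer than $q$ stages, so every $c_j$ is $\mathrm{poly}(\log\rho(P)+\log n)$. Finally, $\mathrm{crk}(C)\le\sum_jc_j$. $\square$

### A.4 Circuits

**Proof of Theorem 2** Put $K=(2n^q+1)^c$.

*Tests.* For each cut $(\mathbf X,\mathbf Y)$ of $v$, fix a decomposition $C=SG+G'S'$ with at most $c$ counters. Let $\mathcal N$ be the space of rational $\eta$ with $S'\eta=0$. Let $\mathcal M$ be the space of rational $\xi$ with $\xi^\top C\eta=0$ for all $\eta\in\mathcal N$. The *tests* on side $\mathbf X$ are the functions $\mu(\mathbf x)^\top C\eta$ with $\eta\in\mathcal N$. The tests on side $\mathbf Y$ are the functions $\xi^\top C\mu(\mathbf y)$ with $\xi\in\mathcal M$.

Every test takes at most $K$ values, because $C\eta=SG\eta$ and $\xi^\top C$ lies in the row space of $S'$. The vectors $\mu(\mathbf y)$ span their ambient space, since distinct monomials are linearly independent. So, by (1), every test on $\mathbf X$ lies in the span of $1$ and the functions $P(\cdot,\mathbf y)$. This span has dimension at most $c+2$. The symmetric statements hold for $\mathbf Y$.

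*Classes.* Let $\mathbf W$ be a side of a cut of $v$. Write $\mathbf w\sim\mathbf w'$ if every test on every side $\mathbf W'\supseteq\mathbf W$ agrees at $(\mathbf w,\mathbf z)$ and $(\mathbf w',\mathbf z)$, for all instantiations $\mathbf z$ of $\mathbf W'\setminus\mathbf W$. At the root, give each of $\mathbf Z$ and $\emptyset$ a single class. These relations have three properties.

- **(E1)** If $\mathbf W\subseteq\mathbf W'$ and $\mathbf w\sim\mathbf w'$, then $(\mathbf w,\mathbf z)\sim(\mathbf w',\mathbf z)$. This is immediate from the definition.
- **(E2)** Each side has at most $N=K^{c+2}$ classes. Indeed, fixing $\mathbf z$ in a test on $\mathbf W'$ gives a function with at most $K$ values, which lies in the span described above for $\mathbf W$. At most $c+2$ such functions determine all the others.
- **(E3)** The matrix $f$ has rank one on the product of a class of $\mathbf X$ and a class of $\mathbf Y$. Indeed, $\mathbf x\sim\mathbf x'$ implies that $\xi=\mu(\mathbf x)-\mu(\mathbf x')$ lies in $\mathcal M$. Then $\mathbf y\sim\mathbf y'$ implies $\xi^\top C(\mu(\mathbf y)-\mu(\mathbf y'))=0$. By (1), the corresponding $2\times2$ minor of $f$ vanishes.

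*The circuit.* Let $\Pr$ be the distribution proportional to $f$. For classes $a$ of $\mathbf X_u$ and $b$ of $\mathbf Y_u$, let $\pi_{u,a,b}$ be the distribution of $\mathbf X_u$ given $\mathbf X_u\in a$ and $\mathbf Y_u=\mathbf y$. By (E3), it is the same for all $\mathbf y\in b$. Its support is $a$.

Let $u$ have children $l$ and $r$. Take classes $a_l$ of $\mathbf X_l$, $a_r$ of $\mathbf X_r$, and $b$ of $\mathbf Y_u$. By (E1), the set $a_l\times a_r$ lies in one class of $\mathbf X_u$. Likewise, $a_r\times b$ lies in one class $b_l$ of $\mathbf Y_l$, and $a_l\times b$ lies in one class $b_r$ of $\mathbf Y_r$.

Condition on $a_l\times a_r$ and on any $\mathbf y\in b$. The distribution of $\mathbf X_l$ given $\mathbf X_r$ is then always $\pi_{l,a_l,b_l}$, and symmetrically for $\mathbf X_r$. So the two are conditionally independent, and
$$\pi_{u,a,b}=\sum_{a_l\times a_r\subseteq a}\theta_{a_l,a_r,b}\;\pi_{l,a_l,b_l}\,\pi_{r,a_r,b_r},\qquad\theta_{a_l,a_r,b}=\pi_{u,a,b}(a_l\times a_r).\tag{2}$$
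The summands have disjoint supports. Thus (2) defines a monotone deterministic circuit for $\Pr$ on $v$, of size $O(nN^3)$. Scaling the output gives $f$.

*The padded PSDD.* Above each internal node $u$, insert a node $u^+$ whose left child is $u$ and whose right child is a new variable. We represent each $\pi_{u,a,b}$, extended by the new variables below $u^+$, by induction. Leaves are immediate.

For each triple $(a_l,a_r,b)$, create a PSDD node for $u$. It has the element $(\pi_{l,a_l,b_l},\pi_{r,a_r,b_r},1)$, and an element $(\pi_{l,a',b_l},\bot,0)$ for each class $a'\ne a_l$. For fixed $b$, the supports of these nodes form a partition.

Use these nodes as the primes of the node for $\pi_{u,a,b}$ at $u^+$. If $a_l\times a_r\subseteq a$, the sub is uniform on the new variable and the parameter is $\theta_{a_l,a_r,b}$. Otherwise the sub is $\bot$ and the parameter is $0$. The total size is $O(nN^4)=n^{O(c^2)}$.

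*Exact arithmetic.* Suppose the factors are rational. In polytime, we can express all their numerators and denominators as products of powers of pairwise coprime integers greater than $1$ [Bach et al., 1993]. The logarithms of these integers are linearly independent over $\mathbb Q$. So rational linear relations among the coefficients of $P$ reduce to rational linear algebra.

*Finding counters.* For each cut, try $t=1,2,\dots$ as follows. Call a row *accepted* if a greedy scan of its entries finds a maximal dissociated subfamily of size at most $t$. This can be tested in time $2^{O(t)}\mathrm{poly}(L)$, and the test expresses an accepted row through at most $t$ sign vectors. Greedily build a maximal set of rows of $C$ with no accepted nontrivial signed sum. Abandon $t$ if this set reaches size $t$.

Some $t=O(c\log(2c))$ succeeds. By (F2), any $t$ rows of an optimal $S$ have a vanishing nontrivial signed sum. The same sum of rows of $C$ lies in the row space of $S'$. It is therefore $t$-light by (F2), and so it is accepted.

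As in Lemma 1, we obtain a sign matrix with fewer than $t$ columns, and accepted residual rows that lie in the row space of $C$. Scan the residual rows. Whenever one is outside the span of the sign vectors collected so far, collect its sign vectors. This happens at most $\operatorname{rank}C\le c$ times. We obtain at most $t+ct$ counters, and use this number in place of $c$ in the construction above.

*Finding classes and parameters.* Bases of $\mathcal N$ and $\mathcal M$ come from linear algebra, and it suffices to use the tests from these bases. To decide $\sim$, we check that polynomially many polynomials in $\mathbf z$, of degree less than $q$, vanish identically.

By (E1), representatives of all classes of $\mathbf X_u$ occur among the pairs of representatives for its children. Representatives for $\mathbf Y_l$ occur among the pairs for $\mathbf X_r$ and $\mathbf Y_u$, and symmetrically for $\mathbf Y_r$. So one upward and one downward pass find all classes.

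Given representatives $\mathbf x_l,\mathbf x_r,\mathbf y$ of $a_l,a_r,b$, the parameters in (2) satisfy
$$\theta_{a_l,a_r,b}\ \propto\ \frac{f(\mathbf x_l,\mathbf x_r,\mathbf y)}{\pi_{l,a_l,b_l}(\mathbf x_l)\,\pi_{r,a_r,b_r}(\mathbf x_r)},$$
normalized over $a_l\times a_r\subseteq a$. They can thus be computed bottom-up. They are conditional probabilities of $f$, so they have $\mathrm{poly}(L)$ bits. The final scaling constant is $f(\mathbf 0)/\Pr(\mathbf 0)$. $\square$

**Proof of Theorem 3** Every variable needs an input, so $s\ge n$. Fix a cut $(\mathbf X_u,\mathbf Y_u)$ of $v$. For each $\mathbf y$, the function $g(\cdot,\mathbf y)$ is a linear combination of the circuit nodes attached to $u$. So $g$ has rank at most $s$ across the cut, and the same holds for $h$. Hence $\rho(\beta P)\le s$.

The function $f^\beta$ is a positive network of arity $q$ with interaction matrix $\beta C$. Theorem 1 gives $\mathrm{crk}(C)=\mathrm{crk}(\beta C)\le\mathrm{poly}(\log s)$. The other two claims follow from Theorem 2. $\square$

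**Proof of Theorem 4** Let $p_1,\dots,p_n$ be distinct primes, and take the energy
$$P(\mathbf z)=\Big(\sum_iz_i\Big)\Big(\sum_jz_j\ln p_j\Big).$$
Every interaction matrix has entries $\ln p_i+\ln p_j$, so its counting rank is at most $2$.

Consider any PSDD for this distribution over $\mathbf Z$, and let $Z_j$ be the rightmost leaf of its vtree. An instantiation $\mathbf z$ of the other variables selects one element at each step along the rightmost path. It ends at a node for $Z_j$, which must represent $\Pr(Z_j\mid\mathbf z)$. The odds of this conditional distribution are
$$p_j^{\,1+\sum_{i\ne j}z_i}\prod_{i\ne j}p_i^{z_i}.$$
By unique factorization, they differ for all $2^{n-1}$ choices of $\mathbf z$. $\square$
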